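# Doubly Robust Policy Evaluation without Negative Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust estimator evaluates a new policy from logged contextual bandit data. It is unbiased at every sample size if either its reward model or its model of the past policy is correct. It achieves this by subtraction, so it can report negative probabilities. Known range-preserving variants keep double robustness only asymptotically.

We determine how much every such variant must lose. With $n$ records, $N$ possible outcomes and bounded importance weights, the smallest worst-case bias of an estimator that always returns a probability distribution has order

$$\min\{1,\ N^{1/2}n^{-3/4},\ N^{3/4}n^{-1}\}.$$

If the estimator is told which model is correct, the bias is exponentially small for every $N$. We also find the sharp replacement for the product bias formula when both models are slightly wrong, and the order of the smallest overshoot beyond $[0,1]$ that exact double robustness permits.

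## 1. Introduction

An advertiser wants the click rate of a policy that has never been run. A hospital wants the distribution of outcomes under a new treatment rule. Each has a log of another policy's decisions, a model of that policy, and a model of the outcomes. Dudík, Langford and Li (2011) showed that the bias of the *doubly robust* (DR) estimator is exactly the expected product of the two models' errors. One correct model therefore suffices, and we need not know which it is.

However, a DR click rate can be negative, and a DR distribution can have negative entries. This matters whenever the estimate is used to simulate outcomes or impute labels. Can the guarantee be improved so that the estimate is always a distribution?

We show that it cannot, and we measure the loss. Let $k$ bound the modeled importance weights.

- **One correct model.** For fixed $k$, the optimal bias is the rate in the abstract, with no logarithmic gap (Theorems 1 and 2).
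- **Two slightly wrong models.** If both errors are at most $\eta$, DR has bias at most $\eta^2$. For fixed $k$, the best distribution-valued estimator has bias of order $\eta^2+\eta\min\{1,N/n\}$ (Theorem 3).
- **Policy value.** The optimal bias of an estimate in $[0,1]$ has order $k/n$. Removing all bias requires leaving $[0,1]$ by order $k/n$, and this suffices (Theorem 4).

### 1.1 Prior Work

DR estimation goes back to Cassel et al. (1976) and Robins et al. (1994). Robins et al. (2007) argued that estimates should respect the range of the parameter. Tan (2010), Gruber and van der Laan (2010), and Kallus and Uehara (2019) give such estimators with asymptotic guarantees. Huang et al. (2021) repair DR distribution functions by clipping and monotonizing them, and Luedtke and Fukumizu (2025) train doubly robust generative models. To our knowledge, the bias that these repairs must incur has not been determined.

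Existing lower bounds concern estimation error, either with a known past policy (Wang et al., 2017; Mou et al., 2022) or with approximate models (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). They cannot detect the cost of a range constraint, because projection never increases squared error. Hoeffding (1984), Keane and O'Brien (1994), and Jacob and Thiery (2015) study when range-preserving unbiased estimators exist. Section 6 uses a quantitative form of their absolute-continuity obstruction.

Several tools come from distribution testing: heavy symbols that mask light ones (Batu et al., 2013), a quadratic statistic (Chan et al., 2014), and weights from a pilot sample (Diakonikolas and Kane, 2016). Our reweighting of pairs resembles one round of tournament sampling (Dathathri et al., 2024). Axelrod et al. (2020) separate sampling from learning in a different problem.

## 2. Problem Definition and Approach

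Fix a target policy $\pi$. We observe $n$ independent, identically distributed records $(x,a,r)$, with outcomes $r\in\{0,\dots,N-1\}$. A record is *matched* if $a=\pi(x)$, and $I$ indicates this event. Let $p(x)$ be the probability of a match, and let the probability vector $\varrho(x)$ be the outcome distribution of action $\pi(x)$. The context distribution is unknown. Our target is

$$F=\mathbf E_x[\varrho(x)].$$

We are given fixed models $\hat\varrho$ and $\hat p\ge1/k$, where $k\ge2$. Their errors are

$$\Delta=\hat\varrho-\varrho,\qquad \delta=1-p/\hat p.$$

An instance is *covered* if $\Delta\equiv0$ or $\delta\equiv0$. An estimator $T$ is *proper* if it always returns a probability vector. Its *bias* is $\|\mathbf ET-F\|_1$. Equivalently, one draw from $T$ is within half this amount of $F$ in total variation. Estimators may be randomized, since averaging over their coins preserves both properness and bias.

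For rewards in $[0,1]$, replace each reward by a Bernoulli variable with that mean. Estimating the policy value $V$ then becomes the case $N=2$, and $\hat\varrho$ need only model the mean reward.

Throughout, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants, and

$$\varepsilon(n,N)=\min\{1,\ N^{1/2}n^{-3/4},\ N^{3/4}n^{-1}\}.$$

### 2.1 Existing Approaches

The direct method (DM) averages $\hat\varrho(x)$. It is proper, and it is unbiased if $\Delta\equiv0$.

A proper form of inverse propensity scoring (IPS) *accepts* each record with probability $I/(k\hat p(x))$ and returns the first accepted outcome. If $\delta\equiv0$, its bias is at most $2(1-1/k)^n$.

DR averages $\hat\varrho(x)+I(\mathbf 1_r-\hat\varrho(x))/\hat p(x)$, where $\mathbf 1_r$ is the point mass at $r$. Its mean is $F+\mathbf E[\Delta\delta]$, but it is not proper. Clipping it is costly. If all rewards are zero, the model predicts one, and $p=\hat p=1/k$, then the DR value is $1-(k/n)\mathrm{Bin}(n,1/k)$. For $n\ge k$, its positive part has mean of order $\sqrt{k/n}$.

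### 2.2 Proper Estimator

Let $m=\lfloor n/(200k)\rfloor$. Assume $m\ge1$, since otherwise our bias upper bounds are trivial.

**Step 1: three sources.** Apply the acceptance rule to the last $\lfloor n/2\rfloor$ records. Collect $20m$ draws from each of three distributions, using distinct records:

- $P$: outcomes simulated from $\hat\varrho$ at contexts in the first half of the log;
- $Q$: outcomes simulated from $\hat\varrho$ at accepted contexts;
- $R$: real outcomes of accepted records.

If fewer than $40m$ records are accepted, *fall back* to the empirical distribution of the $P$ sample. Otherwise, given the number accepted, all draws are independent. Moreover,

$$\delta\equiv0\ \Rightarrow\ P=Q,\ F=R;\qquad \Delta\equiv0\ \Rightarrow\ Q=R,\ F=P.\tag{1}$$

**Step 2: two corrected estimates.** For sources $U$ and $W$, we define a proper estimate $T(U,W)$ of $U+W-Q$. Using Poisson numbers of fresh draws, form count vectors $A,B,C$ with independent Poisson coordinates and means $a=mU$, $b=mQ$, $c=mW$. Set

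$$\phi_y=\psi\Big(\frac{C_y-B_y}{1+A_y}\Big),$$

where $\psi$ clips to $[-\frac12,\frac12]$. Draw $m$ fresh pairs $(y,y')$ from $U\times U$. For each pair, put mass $(1+\phi_y-\phi_{y'})/2$ on $y$ and the rest on $y'$. Let $T(U,W)$ be the average of these distributions.

**Step 3: a choice.** Draw fresh Poisson counts $K$ with mean $b$, and set $w_y=1/(1+K_y)$. With fresh Poisson counts $A',B',C'$ of means $mP,mQ,mR$, compute

$$Z=\sum_y w_y\big[q(C'_y,B'_y)-q(A'_y,B'_y)\big],\qquad q(s,t)=(s-t)^2-s-t.$$

Compute three such statistics with the same $w$. Return $T(R,P)$ if at least two are positive, and $T(P,R)$ otherwise. If a source runs out at any step, return the uniform distribution.

## 3. Bias Analysis

If $\delta\equiv0$, the number accepted is binomial with mean at least $80m$, so the fallback has probability at most $e^{-10m}$. If $\Delta\equiv0$, the fallback is unbiased, and we condition on the number accepted. The demand on each source is stochastically at most $2m+\mathrm{Poi}(6m)$. Thus, at a cost of $O(e^{-\Omega(m)})$ in bias, we may treat the sources as unlimited.

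**The corrected estimates.** Put $d=c-b$ and $e_y=a_y\mathbf E\phi_y-d_y$. Coordinate $y$ of $T(U,W)$ has mean $U_y(1+\mathbf E\phi_y-\langle U,\mathbf E\phi\rangle)$. Since $\sum_yd_y=0$,

$$m\big(\mathbf ET(U,W)-(U+W-Q)\big)=e-\Big(\sum_ye_y\Big)U.$$

This vector has $\ell_1$ norm at most $2\|e\|_1$.

Fix $y$ and drop the subscript. Without clipping we would have

$$a\,\mathbf E\frac{C-B}{1+A}=d\,(1-\exp(-a)).$$

In distribution, $C-B=X+\operatorname{sign}(d)Y$. Here $X$ is a difference of two independent $\mathrm{Poi}(\min\{b,c\})$ variables, and $Y\sim\mathrm{Poi}(|d|)$ is independent of $X$.

The function $h(t)=t-\psi(t)$ is odd and 1-Lipschitz, and it vanishes on $[-\frac12,\frac12]$. By symmetry, $\mathbf Eh(X/(1+A))=0$. Hence

$$a\Big|\mathbf Eh\Big(\frac{C-B}{1+A}\Big)\Big|
\le\mathbf E\Big[\frac{aY}{1+A}\mathbf 1\Big\{|X|+Y>\frac{1+A}2\Big\}\Big]
\le|d|\Pr\Big[|X|+Y+1>\frac A2\Big].$$

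The last step uses the Poisson identities $\mathbf E[Yf(Y)]=|d|\,\mathbf Ef(Y+1)$ and $\mathbf E[af(A+1)/(A+1)]=\mathbf E[f(A);A\ge1]$. In particular, $|e_y|\le2|d_y|$ always.

Now suppose $a\ge b/2$, $|d|\le b/32$ and $b\ge32$. The last event then requires $A<a/2$, or $|X|>b/32$, or $Y>b/16$. Each has probability $O(1/b)$ by Chebyshev's inequality. Therefore $|e_y|\lesssim|d_y|/(1+b_y)$, which also holds trivially when $b<32$. Summing gives

$$m\,\|\mathbf ET(U,W)-(U+W-Q)\|_1\lesssim\sum_y\frac{|d_y|}{1+b_y}+\sum_{y\in\mathcal E}|d_y|,\tag{2}$$

where $\mathcal E=\{y:a_y<b_y/2\text{ or }|d_y|>b_y/32\}$.

On a covered instance, (1) shows that one of the two estimates has $d=0$ and is exactly unbiased. Call the other one *wrong*. It has $a=b$ and $d=m(F-Q)$, and we use this $d$ for the rest of the section. By (2), its bias $\beta$ satisfies

$$m\beta\lesssim\sum_y\frac{|d_y|}{1+b_y}+\sum_y\min\Big\{|d_y|,\frac{d_y^2}{1+b_y}\Big\}.$$

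**The choice.** Define

$$S=\sum_yw_yd_y^2,\qquad G=\sum_yw_y^2b_y^2,\qquad H=\sum_y(1+K_y)\Big(\frac1{1+b_y}+\chi_y\Big)^2,$$

where $\chi_y$ indicates that $1+K_y>2(1+b_y)$. When $\chi_y=0$, we have $d_y^2/(1+b_y)\le2w_yd_y^2$. So for every value of $K$, the Cauchy–Schwarz inequality gives

$$m\beta\lesssim S+\sqrt{SH}.\tag{3}$$

When $\chi_y=1$, we have $1+K_y\le2(K_y-b_y)^2/(1+b_y)$. Hence $\mathbf EH\le6N$. Also $\mathbf E[w_y^2b_y^2]\le\min\{b_y^2,2\}$, so $\mathbf EG\le2\min\{N,m\}$.

For independent Poisson arguments with means $s$ and $t$, the statistic $q$ has mean $(s-t)^2$ and variance $2(s+t)^2+4(s+t)(s-t)^2$. Given $K$, the mean of $Z$ is therefore $\pm S$, with the sign favoring the unbiased estimate. Its variance satisfies

$$\mathbf{Var}[Z\mid K]\lesssim\sum_yw_y^2\big(b_y^2+d_y^2+b_yd_y^2+|d_y|^3\big)\le G+S+\sqrt G\,S+S^{3/2}.$$

Let $g=1+\sqrt G$, and assume $S>0$, since otherwise $\beta=0$. By Chebyshev's inequality, one statistic errs with probability $O(\min\{1,\sqrt{g/S}\})$. The majority of three errs with probability $O(\min\{1,g/S\})$.

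The choice is independent of both estimates, so the final bias is $\beta\Pr[\text{wrong}]$. By (3),

$$m\beta\Pr[\text{wrong}]\lesssim\mathbf E\big[g+\sqrt{gH}\big]\lesssim N^{1/2}\min\{N,m\}^{1/4}.$$

This proves the upper bound.

**Theorem 1.** *The estimator of Section 2.2 is proper. On every covered instance, its bias is $O(\varepsilon(n/k,N))$.*

## 4. Lower Bound Analysis

Consider a rare context that appears once in the log. To follow changes in the rewards, an estimator must give weight to a matched record. To ignore changes in the past policy, it must balance that weight with weight on an unmatched record. Without negative weights, these two demands use twice the available probability. We now make this precise.

**The instances.** Let $J=N-1$. There are contexts $0,\dots,J$ and two actions. The non-target action always yields outcome $0$. The models say that $\hat p\equiv\frac12$, that context $0$ yields outcome $0$, and that context $j\ge1$ yields $j$ or $0$ with equal probability.

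We first choose a small universal constant $\theta$, and then a large one $L\ge2$. Set

$$\lambda=\theta\min\{1,n/J\},\qquad \eta=\tfrac12\min\big\{1,\ (\theta/\lambda)^{1/2}(L\min\{J,n\})^{-1/4}\big\}.$$

Context $0$ has weight $t_0=Ln$. Independently, each other context is *heavy*, with $t_j=1$, with probability $\lambda/10$. Otherwise it is *light*, with $t_j=\lambda$. Context probabilities are $t_j/|t|$, where $|t|=\sum_{j\ge0}t_j$.

For $\alpha\in\{0,\frac12,1\}$, each light context independently gets $\sigma_j=1$ or $\sigma_j=-1$ with probability $\alpha/2$ each. All remaining $\sigma_j$ are zero. This defines two families of priors on covered instances:

1. $p=\hat p$, and context $j\ge1$ yields $j$ with probability $(1+\eta\sigma_j)/2$ and $0$ otherwise.
2. $\varrho=\hat\varrho$, and $p(j)=(1+\eta\sigma_j)/2$.

At $\alpha=0$ the families coincide, and we write $\mathbf E_0$ for expectation under this prior.

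The prior mean $M$ of $\sum_{j\ge1}F_j$ is the same under all these priors. Let $M'$ be the part contributed by light contexts. For small $\theta$, using Jensen's inequality for the second bound,

$$M\le\frac{1.1J\lambda}{2Ln},\qquad M'\ge\frac{(1-\lambda/10)J\lambda}{2(Ln+1.1J\lambda)}\ge\frac{0.99J\lambda}{2Ln}\ge0.9M.\tag{4}$$

**Poisson sampling.** Suppose a proper estimator has bias at most $\epsilon$ on all these instances. Generate $\mathrm{Poi}(t_j)$ records at each context, and apply the estimator to $n$ of them, chosen and ordered at random. Set its output to zero if there are fewer than $n$ records, or more than $Ln$ records outside context $0$. Call the result $T$.

The number $\nu$ of records outside context $0$ satisfies $\mathbf E\exp(\nu)\le(1+3\lambda)^J\le\exp(n)$. So under each prior, the two exceptions have total probability at most $2\exp(-Ln/8)$. The prior average of the bias of $T$ is therefore at most

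$$\epsilon'=\epsilon+2\exp(-Ln/8).$$

Under each prior, the parameters $(t_j,\sigma_j)$ and the records are now independent across contexts.

**One context.** A record at $j\ge1$ has one of three types:

| Type | Probability if $\sigma_j=0$ | $s_1$ | $s_2$ | $2s_1-s_2$ |
|---|---|---|---|---|
| Matched, outcome $j$ | $1/4$ | $1$ | $1$ | $1$ |
| Matched, outcome $0$ | $1/4$ | $-1$ | $1$ | $-3$ |
| Unmatched | $1/2$ | $0$ | $-1$ | $1$ |

In family $i$, the probability of each type is multiplied by $1+\eta\sigma_js_i$.

Suppose the context has $\ell$ records. Its posterior probability of being light under $\mathbf E_0$ is some $\omega_\ell\le\min\{1,30\lambda^{\ell-1}\}$. Let $\Pi_i^\pm$ be the product of $1\pm\eta s_i$ over its records, and put

$$u_{ij}=\omega_\ell\Big(\frac{\Pi_i^++\Pi_i^-}2-1\Big),\qquad v_{ij}=\omega_\ell\,\frac{\Pi_i^+-\Pi_i^-}2.$$

In family $i$, the data at $j$ have likelihood ratio $1+\alpha u_{ij}$ relative to $\alpha=0$. At $\alpha=\frac12$, the posterior mean of $\sigma_j$ is $\tau_{ij}=v_{ij}/(2+u_{ij})$. There are three cases.

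- If $\ell=0$, then $u_{ij}=v_{ij}=0$.
- If $\ell=1$, then $u_{ij}=0$ and $v_{ij}=\omega_1\eta s_i$.
- If $\ell\ge2$, expanding the products gives $|u_{ij}|\le\omega_\ell2^\ell\eta^2\le120\lambda\eta^2$, and likewise $|v_{ij}|\le120\lambda\eta$.

For small $\theta$, these cases and the last column of the table give

$$|\tau_{ij}|\le\eta/2,\qquad 2\tau_{1j}-\tau_{2j}\le\eta/2.\tag{5}$$

**Comparing the priors.** Closeness in total variation would not suffice here. When $M$ is small, an estimator could spend all its mass on a rare event that distinguishes the families. We rule this out using its bias guarantee at $\alpha=1$.

Write $|T|=\sum_{j\ge1}T_j$. The likelihood ratios at $\alpha=\frac12$ and $\alpha=1$ are

$$\Lambda_i=\prod_j(1+u_{ij}/2),\qquad\Lambda_i'=\prod_j(1+u_{ij}).$$

Whenever $T\ne0$, at most $\min\{J,Ln\}$ of the $u_{ij}$ are nonzero for each $i$. Our choice of $\eta$ then gives $\sum_ju_{ij}^2\le900\theta^2$. Since $(1+u/2)^2\le(1+u)(1+u^2)$ for $|u|\le\frac12$, we obtain $\Lambda_i^2\le\exp(900\theta^2)\Lambda_i'$ on this event.

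Each of $\mathbf E_0|T|$, $\mathbf E_0[|T|\Lambda_i]$ and $\mathbf E_0[|T|\Lambda_i']$ is within $\epsilon'$ of $M$. Suppose $\epsilon'\le\theta^2M$. Then

$$\mathbf E_0\big[|T|(\Lambda_i-1)^2\big]\le\exp(900\theta^2)(M+\epsilon')-2(M-\epsilon')+(M+\epsilon')\lesssim\theta^2M.$$

By Cauchy–Schwarz,

$$\mathbf E_0\big[|T|\,|\Lambda_i-1|\big]\lesssim\theta M.\tag{6}$$

**The two demands.** Let $\Gamma_i$ be the expectation of $\sum_{j\ge1}\sigma_jT_j$ in family $i$ at $\alpha=\frac12$. With $F$ in place of $T$, these expectations would be $\eta M'/2$ and $0$. By (4),

$$2\Gamma_1-\Gamma_2\ge0.9\,\eta M-3\epsilon'.$$

On the other hand, $\Gamma_i=\mathbf E_0[\Lambda_i\sum_{j\ge1}\tau_{ij}T_j]$. Because every $T_j$ is nonnegative, (5) and (6) give, for small $\theta$,

$$2\Gamma_1-\Gamma_2\le\frac\eta2\,\mathbf E_0\Big[|T|\big(1+2|\Lambda_1-1|+|\Lambda_2-1|\big)\Big]\le0.6\,\eta M.$$

Thus either $\epsilon'>\theta^2M$ or $\epsilon'\ge0.1\eta M$. In both cases,

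$$\epsilon'\ge\theta^2\eta M\gtrsim\theta^3L^{-5/4}\varepsilon(n,N).$$

Since $\varepsilon(n,N)\ge1/n$, a large enough $L$ makes $2\exp(-Ln/8)$ less than half of this lower bound for every $n$. We have proved the following.

**Theorem 2.** *For all $n\ge1$ and $N\ge2$, there are models with $\hat p\equiv\frac12$ for which every proper estimator has bias $\gtrsim\varepsilon(n,N)$ on some covered instance with $\frac14\le p\le\frac34$.*

For fixed $k$ and small $\epsilon$, producing one doubly robust draw within total variation $\epsilon$ therefore takes

$$\Theta\big(\min\{N^{2/3}\epsilon^{-4/3},\ N^{3/4}\epsilon^{-1}\}\big)$$

records. By comparison, DM needs one record and IPS needs $O(\log(1/\epsilon))$, each when its own model is correct. Testing whether two unknown distributions are equal takes $\Theta(\max\{N^{2/3}\epsilon^{-4/3},N^{1/2}\epsilon^{-2}\})$ draws (Chan et al., 2014). So doubly robust sampling costs as much as that test down to $\epsilon=N^{-1/4}$, and becomes cheaper below it.

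## 5. Misspecification Analysis

Now suppose only that $|\delta(x)|\le\eta$ and $\|\Delta(x)\|_1\le\eta$ for all $x$, where $k/n\le\eta\le\frac12$.

**Upper bound.** We may assume $\eta\le0.01$. Use $T(R,P)$ and skip Step 3. Accepted contexts have density $f=(1-\delta)/\mathbf E[1-\delta]$ relative to all contexts, and both $|f-1|$ and $|1/f-1|$ are at most $3\eta$. Hence

$$|P_y-Q_y|\le3\eta Q_y,\qquad\|R-Q\|_1\le\eta,\qquad\|R+P-Q-F\|_1=\|\mathbf E[(1-f)\Delta]\|_1\le3\eta^2.$$

In (2) we now have $|d_y|\le3\eta b_y\le b_y/32$. The first sum is at most $3\eta\min\{N,m\}$. On $\mathcal E$ we have $b_y\le2|a_y-b_y|$, so the second sum is at most $6\eta^2m$. Falling back or running out has probability $O(e^{-\Omega(m)})$, which is $O(\eta^2)$.

**The first-order term.** Use the contexts and Poisson sampling of Section 4 with the present $\eta$. Give each light context two independent uniform signs: $\sigma_j$ for its rewards and $\sigma_j'$ for its propensity. The probability of a record is multiplied by $(1+\eta\sigma_js_1)(1+\eta\sigma'_js_2)$.

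The posterior mean of $2\sigma_j-\sigma_j'$ is zero if $\ell=0$. It equals $\omega_1\eta(2s_1-s_2)\le\eta$ if $\ell=1$. If $\ell\ge2$, it is at most $3\eta4^\ell\omega_\ell/(1-\omega_\ell)\le\eta$ for small $\theta$. Therefore

$$\eta(M+\epsilon')\ge\mathbf E\sum_{j\ge1}(2\sigma_j-\sigma_j')T_j\ge2\eta M'-3\epsilon'.$$

It follows that $\epsilon'\ge0.2\eta M$. Since $\eta\ge1/n$, a large $L$ again absorbs the Poisson error. Thus $\epsilon\gtrsim\eta\min\{1,N/n\}$.

**The product term.** Here a standard mixture argument applies (Robins and Ritov, 1997; Balakrishnan et al., 2023). Take many equally likely contexts and binary rewards, with both models equal to $\frac12$. Give each context one independent uniform sign $\sigma$, and set both its propensity and its mean reward to $(1+\eta\sigma)/2$. The prior mean of the value is $\frac12$.

Unless a context repeats, the data have the same law as when $p=\frac12$ and the mean reward is $(1+\eta^2)/2$. Repeats become negligible as the number of contexts grows, so the bias is $\gtrsim\eta^2$. The three arguments together give:

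**Theorem 3.** *Let $k/n\le\eta\le\frac12$. The optimal worst-case bias of proper estimators, over instances with $|\delta|\le\eta$ and $\|\Delta\|_1\le\eta$ pointwise, is*

$$\lesssim\eta^2+\eta\min\{1,kN/n\}$$

*for all models. For some models with $\hat p\equiv\frac12$, it is*

$$\gtrsim\eta^2+\eta\min\{1,N/n\}.$$

For fixed $k$, the product guarantee of DR survives properness exactly when $N=O(\eta n)$. When $N\ge n$, the best proper estimator has worst-case bias of order $\eta$, as DM and IPS do.

## 6. Range Analysis

We return to the value $V$ of rewards in $[0,1]$ and find the dependence on $k$. Call an estimator *exactly doubly robust* if it is unbiased on every covered instance.

**Lower bounds.** Take contexts $\{0,1\}$, with $\hat p\equiv1/k$ and predicted reward $x$ at context $x$. In the first instance, $\Pr[x=1]=k/(2n)$, $p=\hat p$, and all rewards are zero.

Condition a record of this instance on not being a matched record at context $1$. The result is a record of a second instance, in which $p(1)=0$ and the reward model is correct. Its value is its probability of context $1$, which is at least $k/(4n)$. The conditioning event has probability $1-1/(2n)$, so every nonnegative statistic satisfies

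$$\mathbf E_2T\le\big(1-\tfrac1{2n}\big)^{-n}\mathbf E_1T\le2\,\mathbf E_1T.$$

If $T\ge0$ has absolute bias at most $\epsilon$, this gives $k/(4n)-\epsilon\le2\epsilon$. If $T\ge-s$ is exactly doubly robust, applying the inequality to $T+s$ gives $s\ge k/(4n)$.

**An exact estimator.** Take $m$ independent triples of bits $(y_P,y_Q,y_R)$ from Step 1. For each, let $X=y_P+y_R-y_Q$, and call the triple *extreme* if $X\in\{-1,2\}$. With $z=Q_1(1-Q_1)$, both cases of (1) give

$$\mathbf EX=V,\qquad\Pr[X=2]=zV,\qquad\Pr[X=-1]=z(1-V).$$

Let $\xi$ be the fraction of extreme triples with $X=2$. Define

$$T=\begin{cases}\text{the average of }X&\text{if no triple is extreme},\\ \xi+(2\xi-1)/m&\text{if exactly one is extreme},\\ \xi&\text{otherwise}.\end{cases}$$

The first case contributes $(1-z)^mV-z(1-z)^{m-1}(2V-1)$ to the mean. The terms $\xi$ contribute $(1-(1-z)^m)V$. The correction contributes $z(1-z)^{m-1}(2V-1)$. These sum to $V$.

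It remains to correct for the fallback. Its probability when $\delta\equiv0$ is a known number $\zeta\le e^{-10m}$. Whenever we do not fall back, add $\frac{\zeta}{1-\zeta}(y_R-y_Q)$ from the first triple. If $\delta\equiv0$, the overall mean is

$$(1-\zeta)R_1+\zeta P_1+\zeta(R_1-Q_1)=V.$$

If $\Delta\equiv0$, the added term has mean zero and the fallback is unbiased. The output always lies in $[-2/m,1+2/m]$. Together with Theorem 1 and Appendix A, this yields:

**Theorem 4.** *Let $n\ge200k$.*

1. *There is an estimator in $[0,1]$ whose bias and mean squared error are both $O(k/n)$ on covered instances. For some models, every nonnegative estimator has absolute bias at least $k/(12n)$ on a covered instance.*
2. *There is an exactly doubly robust estimator that always lies within $O(k/n)$ of $[0,1]$. For some models, no such estimator is bounded below by $-s$ with $s<k/(4n)$.*

By comparison, DR can leave $[0,1]$ by $k-1$, and clipped DR has bias of order $\sqrt{k/n}$. We make no claim that the estimator in part 2 has small variance.

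## 7. Conclusions

Exact double robustness requires negative estimates. For a policy value, forbidding them costs a bias of order $k/n$. For a distribution, the cost grows with the number of outcomes and reaches a constant at $N$ of order $n^{3/2}$.

Our constants are not optimized, and we have treated only stationary logging. The bounds match in $n$ and $N$ for fixed $k$, and in $n$ and $k$ for the policy value. The sharp joint dependence on $k$ and $N$ remains open.

## A. Mean Squared Error

Let $N=2$, and consider $T(U,W)$. Since $\psi$ is odd, 1-Lipschitz, bounded by $\frac12$ and concave on $[0,\infty)$,

$$\Big|\phi_y-\psi\Big(\frac{d_y}{1+a_y}\Big)\Big|\le\frac{|A_y-a_y|+|C_y-B_y-d_y|}{1+a_y}.$$

Hence $\sum_yU_y^2\mathbf{Var}[\phi_y]\lesssim m^{-2}\sum_y(a_y+b_y+c_y)=3/m$. Up to a constant, this bounds the variance of each coordinate of $\mathbf E[T(U,W)\mid\phi]$. Given $\phi$, the estimate averages $m$ independent bounded terms. So both estimates have variance $O(1/m)$.

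The choice adds at most $\beta^2\Pr[\text{wrong}]$ to the mean squared error. By (2) and Cauchy–Schwarz, $m^2\beta^2\lesssim S\sum_y(1+K_y)$. This term is therefore

$$\lesssim m^{-2}\,\mathbf E\Big[g\sum_y(1+K_y)\Big]\lesssim1/m.$$

Falling back and running out also contribute $O(1/m)$.
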